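# Pricing Substitutable Goods: A Proof without Cycles or Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rui, Liu and Whinston study the allocation of divisible goods among agents with constant rates of substitution. Their main theorem says that a pattern of holdings is Pareto optimal exactly when strictly positive prices support it. We give a short, self-contained proof that uses no trading cycles, paths, induction, separation theorem or linear programming duality. The prices are read off from the amount of one good needed to release a unit of another without hurting anyone. Valuation coefficients may be zero, provided that each good an agent is permitted to hold is valuable to her and in positive supply. Without this proviso the original statement can be undefined or false, and we give the exact criterion for that case too.

**Keywords:** substitutable goods, Pareto optimality, price vector, second welfare theorem

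## 1 Introduction

A platform that buys display advertising must divide many kinds of impressions among advertisers, who substitute between them at different rates. Rui, Liu and Whinston (2016), henceforth RLW, solve this problem by using prices to merge all kinds into one standard good. Their method rests on their Theorem 1: an indicator matrix, which records who may hold what, is Pareto optimal if and only if it has a price vector.

The hard direction is the construction of prices. The proofs we know either invoke a duality theorem or analyze cycles and paths in a graph of exchanges. We show that neither is needed.

Let $c_{km}$ be the infimum of the amounts of good $k$ that an outsider can pay the agents, as a group, to obtain one unit of good $m$ while leaving nobody worse off. Pareto optimality gives $c_{mm}=1$. A single swap with a single agent shows that, for each $k$, the numbers $c_{k1},\dots,c_{kM}$ satisfy the inequalities required of prices. If all valuation coefficients are positive and every good has a holder, these numbers already form a price vector. In general some may be infinite, and one formula combines the finite ones into a price vector.

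Our contribution is this proof. The equivalence itself is known in several forms. We also record short derivations, by standard arguments, of RLW's regularity theorem and of their standardization theorem. The latter requires that every agent be permitted some good.

RLW compare their theorem with the first fundamental theorem of asset pricing. In that comparison $c_{km}$ is a superreplication cost. Passing from such costs to linear prices normally takes a separation argument. Here each price inequality involves only two goods, so the costs of single goods are enough.

Section 2 discusses earlier proofs, Section 3 gives the model, Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix, where Section A.1 contains the entire proof of the main theorem.

## 2 Research Background

The theorem is a version of the second welfare theorem for linear preferences. It is closely tied to the description of Pareto optima by welfare weights (Negishi, 1960; Varian, 1976). Earlier proofs fall into two groups.

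The first group uses duality. For example, Barman et al. (2018, Appendix B.3) write Pareto optimality as a linear program and obtain prices from strong duality and complementary slackness. Such proofs are brief because the imported theorem supplies the prices. Our proof imports no existence theorem.

The second group is combinatorial. RLW prove three lemmas on trading cycles, bound price ratios by products along chains of agents, and choose prices by induction. Andelman et al. (2021) make the allocation acyclic, price each tree, and then find compatible multipliers for the trees. Cycle criteria for Pareto optimality also appear in Barbanel (2005).

The closest work, and the simplest self-contained route we know, is that of Sandomirskiy and Segal-Halevi (2022, Lemmas 2.1 and 2.3), who obtain welfare weights from minimal products along paths. That route has to turn an offending cycle of arbitrary length into a profitable trade by choosing quantities around it. It then has to remove loops to show that optimal paths exist, before applying a triangle inequality. We keep the triangle inequality and drop both preceding steps. Our infimum ranges over all reallocations, so its lower bound $c_{mm}\ge 1$ is a direct instance of Pareto optimality. The only added step is the formula for infinite costs, which is unnecessary when coefficients are positive and all goods are held.

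We borrow several other ideas. Measuring a change by a compensating quantity of a reference good underlies superreplication (El Karoui and Quenez, 1995) and the benefit function (Luenberger, 1992). In currency markets it is well known that a row of a positive exchange matrix satisfying the triangle inequality is a consistent price vector; see Löhne and Rudloff (2015, proof of Proposition 4). Our treatment of infinite costs puts different groups of goods on different scales, a familiar device for reducible matrices. The cycle cancellation used for Theorem 3 is the classical one for transportation problems. For acyclic allocations in fair division, see Sandomirskiy and Segal-Halevi (2022, Lemma 2.5) and the references there.

## 3 Problem Formulation

There are $N$ agents and $M$ types of goods. Type $m$ has supply $\omega_m\ge 0$. An *allocation* is a nonnegative $N\times M$ matrix $\mathbf x$ whose rows satisfy $\sum_i\mathbf x_i\le\boldsymbol\omega$. Agent $i$ has valuation $Q_i(\boldsymbol\alpha_i\cdot\mathbf x_i)$, where $\boldsymbol\alpha_i=(\alpha_{i1},\dots,\alpha_{iM})\ge 0$ and $Q_i$ is strictly increasing. RLW's problem of nonlinear allocation with substitution is

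$$
\text{(NAS)}\qquad \max\ \sum_i Q_i(\boldsymbol\alpha_i\cdot\mathbf x_i)\quad\text{over all allocations }\mathbf x .
$$

We do not need their assumptions that $Q_i$ is concave and differentiable.

An *indicator matrix* is a matrix $\mathbf I\in\{0,1\}^{N\times M}$. An allocation is *restricted by* $\mathbf I$ if $x_{im}=0$ whenever $I_{im}=0$. The *support* of an allocation is the indicator matrix of its positive entries. We write $\mathbf e_m$ for the $m$-th unit vector of $\mathbb R^M$.

## 4 Theory

### 4.1 Pareto Optimality and Price Vector

As in RLW's Appendix A.3, Pareto optimality refers to redistributing the goods that the agents hold. A *trade* is a real $N\times M$ matrix $\mathbf d$ with $\sum_i\mathbf d_i=\mathbf 0$. It is *feasible* at $\mathbf x$ if $\mathbf x+\mathbf d\ge 0$. It is *profitable* if $\boldsymbol\alpha_i\cdot\mathbf d_i\ge 0$ for all $i$, with strict inequality for some $i$. Since each $Q_i$ is strictly increasing, this means that someone gains and nobody loses.

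**Definition 1 (Pareto Optimality).** *An allocation is Pareto optimal (PO) if no trade feasible at it is profitable. An indicator matrix is PO if every allocation restricted by it is PO.*

**Definition 2 (Price Vector).** *A price vector for $\mathbf I$ is a vector $\mathbf p\in(0,\infty)^M$ such that*

$$
\alpha_{in}\,p_m\le\alpha_{im}\,p_n\qquad\text{for all } i,m,n\text{ with } I_{im}=1. \tag{1}
$$

This is RLW's condition $\alpha_{im}/\alpha_{in}\ge p_m/p_n$ with denominators cleared, so that $\alpha_{in}=0$ is allowed.

Call $\mathbf I$ *proper* if $I_{im}=1$ implies $\alpha_{im}>0$ and $\omega_m>0$.

**Theorem 1.** *Let $\mathbf I$ be a proper indicator matrix. Then $\mathbf I$ is PO if and only if it has a price vector.*

Properness is tacit in RLW. If $I_{im}=1$ and $\alpha_{im}=0$, their condition for $n=m$ contains the ratio $0/0$. If a permitted type has no supply, the equivalence can fail. For instance, let $\mathbf I$ be the $2\times2$ identity matrix, $\boldsymbol\alpha_1=(1,2)$, $\boldsymbol\alpha_2=(2,1)$ and $\boldsymbol\omega=(1,0)$. Then $\mathbf I$ is PO, but (1) demands both $2p_1\le p_2$ and $2p_2\le p_1$. Theorem 1 nevertheless settles every case.

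**Corollary 1.** *For any indicator matrix $\mathbf I$, let $\mathbf I^\circ$ be obtained by zeroing the columns of types that have no supply or that nobody values. Then $\mathbf I$ is PO if and only if $\mathbf I^\circ$ is proper and has a price vector.*

### 4.2 Release Costs

The proof of Theorem 1 uses one construction, in which goods may enter and leave the economy.

**Definition 3 (Release Cost).** *A plan for $\mathbf I$ is a real $N\times M$ matrix $\mathbf d$ such that $\boldsymbol\alpha_i\cdot\mathbf d_i\ge0$ for all $i$, and $d_{im}\ge 0$ whenever $I_{im}=0$. Its net input is $\sum_i\mathbf d_i$. Let $K$ be the set of net inputs of plans. The cost of releasing type $m$, paid in type $k$, is*

$$
c_{km}=\inf\{t\ge 0:\ t\,\mathbf e_k-\mathbf e_m\in K\},\qquad \inf\emptyset=\infty .
$$

Thus a plan hurts nobody, and it takes from each agent only types she may hold. We never need the infimum to be attained. In the positive case, release costs are themselves prices.

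**Proposition 1.** *Suppose that $\mathbf I$ is proper and PO, that every column of $\mathbf I$ contains a 1, and that all $\alpha_{im}$ are positive. Then $(c_{k1},\dots,c_{kM})$ is a price vector for each $k$. Moreover, $c_{km}$ is the largest value of $p_m/p_k$ over all price vectors.*

**Example 1.** RLW's running example has positive supplies and

$$
\alpha=\begin{bmatrix}0.3&0.16&0.1&0.2\\0.2&0.5&0.12&0.05\\0.13&0.1&0.4&0.08\\0.06&0.1&0.2&0.3\end{bmatrix},\qquad
\mathbf I=\begin{bmatrix}1&0&0&0\\0&1&0&0\\1&0&1&0\\0&1&0&1\end{bmatrix}.
$$

Agent 3 will release a unit of type 3 for $40/13$ units of type 1. Agent 4 will release a unit of type 2 for $1/2$ unit of type 3, or a unit of type 4 for $3/2$ units of type 3. Hence $(c_{11},\dots,c_{14})\le(13,20,40,60)/13$. The right side satisfies (1), so equality holds by Theorem 1 and Proposition 1.

In general a release cost can be infinite. We therefore add up the finite costs of a type and discount the sum according to how many there are:

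$$
U_m=\{k: c_{km}<\infty\},\qquad s_m=\sum_{k\in U_m}c_{km},\qquad p_m=\varepsilon^{|U_m|}\,s_m . \tag{2}
$$

Appendix A.1 shows that, for a proper PO matrix, (2) is a price vector for all small $\varepsilon>0$.

**Example 2.** Let $\mathbf I$ be the $2\times2$ identity matrix, with $\boldsymbol\alpha_1=(1,0)$, $\boldsymbol\alpha_2=(3,1)$ and positive supplies. Agent 1 accepts nothing in exchange for type 1, so $c_{21}=\infty$. Also $c_{12}=1/3$ and $c_{11}=c_{22}=1$. Formula (2) gives $\mathbf p=(\varepsilon,\,4\varepsilon^2/3)$. The only nontrivial condition in (1) is $3p_2\le p_1$, which holds for $0<\varepsilon\le1/4$.

### 4.3 Standardization and Regularity

Let $\mathbf p$ be a price vector for a proper matrix $\mathbf I$. Then each agent $i$ has a number $b_i>0$ such that

$$
\alpha_{in}\le b_i\,p_n\quad\text{for all } n,\qquad\text{with equality if } I_{in}=1. \tag{3}
$$

Indeed, by (1) we may take $b_i=\alpha_{im}/p_m$ for any $m$ with $I_{im}=1$. If there is no such $m$, any large $b_i$ will do. RLW's other two theorems follow quickly from (3).

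**Theorem 2 (Standardization).** *Let $\mathbf I$ be proper, with a 1 in every row, and let $\mathbf p$ be a price vector for it. Suppose that $\mathbf z^*$ maximizes $\sum_iQ_i(b_iz_i)$ subject to $\mathbf z\ge0$ and $\sum_iz_i\le\mathbf p\cdot\boldsymbol\omega$. Then every allocation $\mathbf x$ restricted by $\mathbf I$ with $\mathbf p\cdot\mathbf x_i=z_i^*$ for all $i$ solves (NAS).*

RLW's statement omits the condition on rows, but their proof uses it. Without it, their procedure could give a single good entirely to one of two identical agents with strictly concave valuations, which is not optimal.

Two distinct types $m,n$ are *connected via agent $i$* if $I_{im}=I_{in}=1$. This defines a graph on the types. Following RLW, call $\mathbf I$ *regular* if, for every type $m$ and every component $S$ of this graph with $m$ removed, at most one agent connects $m$ to $S$. An allocation is regular if its support is.

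**Theorem 3 (Regularity).** *For every PO allocation there is a regular PO allocation that gives each agent the same valuation.*

## 5 Conclusion

For a proper Pareto-optimal indicator matrix, prices come from two facts about release costs: no good can be released for less than one unit of itself, and any plan can be followed by one more swap. The argument is an existence proof. The path method remains useful for computation, since it also gives an efficient test of Pareto optimality (Sandomirskiy and Segal-Halevi, 2022).

## Appendix

## A Technical Results and Proofs

### A.1 Conditions for Pareto Optimality

**Proof of Theorem 1.**

"If": Let $\mathbf d$ be a trade feasible at an allocation restricted by $\mathbf I$. Then $d_{in}<0$ only where $I_{in}=1$, so (3) gives

$$
\boldsymbol\alpha_i\cdot\mathbf d_i/b_i\le\mathbf p\cdot\mathbf d_i\qquad\text{for all } i. \tag{4}
$$

The right sides sum to zero, so $\mathbf d$ is not profitable.

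"Only if": Let $\mathbf I$ be PO. Sums and nonnegative multiples of plans are plans, so $K$ is closed under these operations.

*1) For every $m$, we have $c_{mm}=1$.*

The zero plan gives $c_{mm}\le1$. Suppose a plan $\mathbf d$ has net input $(t-1)\mathbf e_m$ with $t<1$. Then $d_{im}<0$ for some $i$, so $I_{im}=1$ and hence $\alpha_{im}>0$. Adding $1-t$ to $d_{im}$ yields a profitable trade that is negative only where $\mathbf I$ has a 1. A small positive multiple of it is feasible at the allocation $x_{jn}=I_{jn}\omega_n/N$, whose support is $\mathbf I$. This contradicts PO.

*2) If $I_{im}=1$, $\alpha_{in}>0$ and $r=\alpha_{im}/\alpha_{in}$, then $c_{km}\le r\,c_{kn}$ for every $k$.*

Here $r>0$. Agent $i$ loses nothing by giving up one unit of $m$ for $r$ units of $n$, so $r\mathbf e_n-\mathbf e_m\in K$. Whenever $t\mathbf e_k-\mathbf e_n\in K$, it follows that

$$
rt\,\mathbf e_k-\mathbf e_m=r(t\mathbf e_k-\mathbf e_n)+(r\mathbf e_n-\mathbf e_m)\in K .
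$$

Take the infimum over such $t\ge0$.

*3) For small $\varepsilon\in(0,1)$, formula (2) defines a price vector.*

By step 1, $1\le s_m<\infty$, so each $p_m$ is positive and finite. Condition (1) is trivial if $\alpha_{in}=0$. Otherwise it reads $p_m\le r\,p_n$, with $i,m,n,r$ as in step 2, and that step gives $U_n\subseteq U_m$.

- If $U_n=U_m$, summing step 2 over this set gives $s_m\le r\,s_n$, and hence $p_m\le r\,p_n$.
- If $U_n\subsetneq U_m$, then $p_m/p_n\le\varepsilon\,s_m/s_n$, which is at most $r$ for small $\varepsilon$.

There are finitely many triples $(i,m,n)$, so one $\varepsilon$ serves for all. ■

### A.2 Degenerate Types and Extreme Prices

**Proof of Corollary 1.** Zeroing the column of a type with no supply leaves the set of restricted allocations unchanged. If nobody values a type, zeroing its column in a feasible profitable trade leaves that trade feasible and profitable. Holdings of such a type therefore have no effect on PO. Hence $\mathbf I$ is PO exactly when $\mathbf I^\circ$ is.

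If $\mathbf I^\circ$ is proper, apply Theorem 1. If it is not, there are $i,j,m$ with $I^\circ_{im}=1$, $\omega_m>0$ and $\alpha_{im}=0<\alpha_{jm}$. At a restricted allocation in which $i$ holds some of type $m$, passing it to $j$ is feasible and profitable. So $\mathbf I^\circ$ is not PO. ■

**Proof of Proposition 1.** Apply step 2 once with a holder of $m$ and once with a holder of $k$. This gives $c_{km}\le r\,c_{kk}$ and $c_{kk}\le r'c_{km}$ for some $r,r'\in(0,\infty)$. Since $c_{kk}=1$, we get $0<c_{km}<\infty$. Step 2 now says that $(c_{k1},\dots,c_{kM})$ satisfies (1).

For any price vector $\mathbf p$, inequality (4) also holds for every plan, and its left side is then nonnegative. Thus $t\mathbf e_k-\mathbf e_m\in K$ implies $tp_k-p_m\ge0$, and so $p_m/p_k\le c_{km}$. The price vector $(c_{k1},\dots,c_{kM})$ attains this bound. ■

### A.3 Standardization

**Proof of Theorem 2.** For any allocation $\mathbf y$, the numbers $z_i=\mathbf p\cdot\mathbf y_i$ are nonnegative and sum to at most $\mathbf p\cdot\boldsymbol\omega$. By (3) and the choice of $\mathbf z^*$,

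$$
\sum_iQ_i(\boldsymbol\alpha_i\cdot\mathbf y_i)\le\sum_iQ_i(b_iz_i)\le\sum_iQ_i(b_iz_i^*)=\sum_iQ_i(\boldsymbol\alpha_i\cdot\mathbf x_i).
$$

The last step uses the equality case of (3). ■

### A.4 Regularity

**Proof of Theorem 3.** View the support of an allocation as a bipartite graph on agents and types. If this graph has no cycle, the allocation is regular. Indeed, two distinct agents connecting $m$ to the same component $S$ would be joined by a path avoiding $m$, and adding $m$ would close a cycle.

Let $\mathbf x$ be PO. For each type that nobody values, give all its allocated units to one agent. This affects neither valuations nor PO, and these types then lie on no cycle, so we set them aside.

Let $\mathbf I$ be the support of $\mathbf x$ on the remaining types. A trade feasible at any allocation restricted by $\mathbf I$ becomes feasible at $\mathbf x$ when scaled down, so $\mathbf I$ is PO. By Corollary 1, it is proper and has a price vector $\mathbf p$.

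Consider the allocations $\mathbf x'$ restricted by $\mathbf I$ that have the same column sums as $\mathbf x$ and satisfy $\mathbf p\cdot\mathbf x'_i=\mathbf p\cdot\mathbf x_i$ for all $i$. Each is PO, and by (3) each gives every agent the same valuation as $\mathbf x$. Choose one with the fewest positive entries.

If its support contained a cycle, we could alternately add and subtract $\delta/p_m$ on the successive edges $(i,m)$ of that cycle. This preserves the column sums and each $\mathbf p\cdot\mathbf x_i'$. Increasing $\delta$ until an entry first vanishes would contradict minimality. Hence the chosen allocation is regular. ■
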